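\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The dithered permutation test: \\ confounder adjustment without a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation tests are used in genomics because counts are too sparse, and significance levels too small, for normal approximations. Yet the theory showing that permuted score tests tolerate confounding rests on a normal approximation. We show that this gap matters. On sparse counts, with a correct negative binomial model and a confounding odds ratio tending to one, the left-tailed permuted score test can have type-I error arbitrarily close to one. We remove this failure by adding Gaussian noise, of relative size $\ep\le1$, to the numerator of the statistic. Let $\rho\le\ep^2$ be the range of the log-odds of a binary treatment within permutation strata. For counts with a log-linear mean, bounded slopes, a second-moment bound, and bounded, well-conditioned covariates of fixed dimension, the null $p$-value satisfies
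\[
\left|\log\frac{\P(p\le\alpha)}{\alpha}\right|\le C\,\frac{\rho}{\ep^2}\,\log\frac e\alpha .
\]
The constant does not depend on the sample size, the expression level, the number of treated units, or $\alpha$. Moderate misspecification of the mean enters only through its product with $\rho$, which gives a finite-sample form of double robustness. Stratification makes $\rho$ small when the log-odds are Lipschitz. The proof rests on a tail comparison inequality that holds for every linear permutation statistic.
\end{abstract}

\textbf{Keywords}: conditional independence, differential expression, double robustness, permutation test, sparse counts
\\ \\
A single-cell CRISPR screen may profile many thousands of cells. For a given perturbation and gene, however, only a handful of cells may both carry the perturbation and express the gene (Barry et al., 2024). Test statistics are then far from Gaussian, and multiplicity corrections push the significance level deep into their tails. Permutation tests handle both difficulties when the treatment is independent of the covariates. In practice, covariates such as sequencing depth confound the treatment.

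Barry et al.\ (2025) proposed to permute the negative binomial (NB) score statistic. Their test is exact for an unconfounded treatment, and it is asymptotically valid for a confounded treatment if the NB model and its dispersion are correct. They named this property confounder adjustment via marginal permutations (CAMP). They expected the benefits of permuting to persist under weak confounding, and they asked how CAMP relates to double robustness. Ai and Niu (2026) removed the need for a correct variance by studentizing empirically. Both analyses show that the sampling and permutation distributions share a Gaussian limit. Under confounding, they therefore justify permuting only where a normal approximation is also available.

This paper treats the remaining regimes. We first show that both tests can fail on sparse counts under arbitrarily weak confounding. We then introduce the \textit{dithered permutation test}, which adds a little Gaussian noise to a sum of treated residuals. For counts with an approximately log-linear mean, under boundedness and second-moment conditions, we bound the \textit{ratio} of its type-I error to the nominal level. The bound holds at every sample size, sparsity and level, provided the confounding left within permutation strata is small relative to the noise. It has no Berry--Esseen term, and it collapses to exact calibration when that confounding vanishes. Its leading misspecification term is proportional to
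\[
\text{confounding}\times\text{error of the mean model}\times\sqrt{\text{effective sample size}}.
\]
One inequality thus contains both the exactness of a permutation test and the product rate of a doubly robust test.

Section \ref{sec:background} fixes notation and gives the counterexample. Section \ref{sec:method} presents the test, its guarantees and a lower bound. Section \ref{sec:literature} credits related work, and Section \ref{sec:discussion} lists limitations. Proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Problem setup and permutation schemes}

We observe independent tuples $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, with treatment $X_i\in\{0,1\}$, response $Y_i$ and covariates $Z_i\in\R^d$. The null hypothesis is
\[
H_0: X_i\indep Y_i\mid Z_i\quad\text{for all } i.
\]
Let $\eta_i=\operatorname{logit}\P(X_i=1\mid Z_i)$, which we assume finite.

Let $\mathcal B$ be a partition of the units into strata, chosen using $Z$ alone. Stratum $B$ has $n_B$ units, of which $s_B$ are treated. Put $\mathbf s=(s_B)_{B\in\mathcal B}$ and
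\[
v_i=v_B=\frac{\min(s_B,\,n_B-s_B)}{n_B}\quad(i\in B),\qquad \bar v=\frac1n\sum_{i=1}^n v_i .
\]
For $h\in\R^n$, let $P_h$ be the law proportional to $\exp(h^\top x)$ on binary vectors $x$ with stratum totals $\mathbf s$. We write $E_h$ for its expectation and define
\[
\osc(h)=\max_{B\in\mathcal B}\max_{i,j\in B}|h_i-h_j| .
\]

Under $H_0$, the law of $X$ given $(Y,Z,\mathbf s)$ is $P_\eta$. A permutation test replaces it by a reference law $P_{\eta^0}$, where $\eta^0$ is a known function of $Z$. Taking $\eta^0=0$ gives marginal permutations if there is one stratum and stratified permutations otherwise. Taking $\eta^0$ from a propensity model fitted to independent data gives the conditional permutations of Berrett et al.\ (2020). In all cases we call
\[
\rho=\osc(\eta-\eta^0)
\]
the \textit{residual confounding}.

\subsection{Shortcomings of the permuted score test}

Let $\mathrm{NB}_\phi(\mu)$ have mean $\mu$ and variance $\mu+\phi\mu^2$. Given fitted means $\hat\mu_i$ and a working dispersion $\bar\phi$, put
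\begin{equation}\label{eq:resid}
r_i=\frac{Y_i-\hat\mu_i}{1+\bar\phi\hat\mu_i},\qquad \hat W_i=\frac{\hat\mu_i}{1+\bar\phi\hat\mu_i}.
\end{equation}
In this subsection $\hat\mu$ comes from an NB regression of $Y$ on an intercept and $Z$. Let $\nu(x)$ be the residual from the $\hat W$-weighted least squares regression of $x$ on the same variables, and define
\[
T^{\mathrm{info}}(x)=\frac{r^\top x}{\{\sum_i\hat W_i\nu_i(x)^2\}^{1/2}},\qquad
T^{\mathrm{emp}}(x)=\frac{r^\top x}{\{\sum_i r_i^2\nu_i(x)^2\}^{1/2}} .
\]
The first is the statistic of Barry et al.\ (2025). The second is an increasing function of the score statistic of Ai and Niu (2026).

\begin{proposition}[Failure on sparse counts]\label{prop:failure}
Fix $\lambda_0>0$ and $\phi\ge0$. Let $\rho_n>0$ satisfy $\rho_n\to0$ and $\rho_n^2\sqrt n\to\infty$. Draw i.i.d.\ data with $Z_i\sim\mathrm{Bern}(1/2)$,
\[
\P(X_i=1\mid Z_i)=\frac{1+\rho_nZ_i}{\sqrt n},\qquad
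Y_i\mid X_i,Z_i\sim\mathrm{NB}_\phi\!\left(\frac{2\lambda_0(1+Z_i)}{3\sqrt n}\right).
\]
Let $p$ be the left-tailed $p$-value of $T^{\mathrm{info}}$ or $T^{\mathrm{emp}}$ over all marginal permutations, with $\bar\phi=\phi$. Then, for some $c>0$,
\[
\liminf_{n\to\infty}\P\left(p\le e^{-c\rho_n^2\sqrt n}\right)\ge e^{-\lambda_0}.
\]
Moreover, $T^{\mathrm{info}}(X)\ge-\sqrt{\lambda_0}-o_p(1)$.
\end{proposition}

Here $H_0$ holds, the model is correct, and the numbers of treated cells and of nonzero counts both diverge. Still, the limiting type-I error at any fixed level is at least $e^{-\lambda_0}$. For $\lambda_0=1$ this is about $0.37$, whereas the ordinary left-tailed score test at level $0.05$ rejects with probability tending to zero. With $m$ such genes, independent given $(X,Z)$, the Benjamini--Hochberg procedure has limiting false discovery rate at least $1-(1-e^{-\lambda_0})^m$. The theorems of the two papers are not contradicted, since their assumptions exclude this regime.

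The cause is the breaking of ties. When no treated cell expresses the gene, the observed assignment is tied in raw counts with a fraction of about $e^{-\lambda_0}$ of the permutations. Covariate adjustment breaks this tie according to the covariates of the treated cells. Within the tie, the procedure is a test of covariate balance, and it detects the confounding.

\section{Dithered permutation test: method and theory}\label{sec:method}

Algorithm \ref{algo} breaks near-ties with noise instead. As in the permuted score test, the regression is fitted once and never sees the treatment. The inputs are the strata, the reference log-odds $\eta^0$, a noise level $\ep\in(0,1]$ and a constant $K\ge1$.

\begin{algorithm}
\caption{The dithered permutation test (right-tailed). For the left-tailed test, replace $r$ by $-r$.}\label{algo}
Fit $\hat\mu_i=\hat\theta\exp(\hat\beta^\top Z_i)$ by Poisson regression, subject to $\hat\theta\ge0$ and $\|\hat\beta\|\le K$.

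Choose any $\bar\phi\ge1/K$, possibly using $(Y,Z)$, and compute $r$ and $\hat W$ from (\ref{eq:resid}).

Set $a^2=\ep^2\sum_i(v_i+\bar v)(r_i^2+\hat W_i)$. If this is zero, set $a=1$.

Draw an independent standard Gaussian $N$ and set $T=r^\top X+aN$.

Return $p=\sum_x P_{\eta^0}(x)\,\Phi\{(r^\top x-T)/a\}$.
\end{algorithm}

If $\rho=0$, then $p$ is exactly uniform under $H_0$, whatever the law of $Y$. The rest of this section concerns $\rho>0$. Throughout, we write
\[
\ell(q)=\log(e/q),\qquad 0<q\le1 .
\]

\subsection{A tail comparison inequality}

Fix the strata, their totals, a vector $r\in\R^n$ and a scale $a>0$. For $X\sim P_h$ and an independent standard Gaussian $N$, define the centered tail
\[
G_h(t)=\P\left(r^\top X-E_h[r^\top X]+aN>t\right).
\]

\begin{theorem}[Tail comparison]\label{thm:tail}
For each $A>0$ there is a constant $C$, depending only on $A$, with the following property. If $\osc(\eta^0)\le A$ and $\osc(\eta)\le A$, then for every $r\in\R^n$, $a>0$ and $t\in\R$,
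\[
\left|\log\frac{\ell(G_\eta(t))}{\ell(G_{\eta^0}(t))}\right|\le C\rho\left(1+\frac{\sigma^2}{a^2}\right),
\qquad \rho=\osc(\eta-\eta^0),\quad\sigma^2=\sum_iv_ir_i^2 .
\]
\end{theorem}

The laws $P_\eta$ and $P_{\eta^0}$ can be nearly singular even when $\rho$ is small. Theorem \ref{thm:tail} says that a smoothed linear statistic sees this difference essentially only through its mean. There is no condition on $r$, on the number or sizes of the strata, or on $t$. The permutation distribution may be Gaussian, Poisson-like, or dominated by one outlier.

\subsection{Finite-sample confounder adjustment}

It remains to control the shift in the mean, which is the job of the regression. We make the following assumptions.

\begin{assumption}[Design]\label{as:design}
We have $\|Z_i\|\le K$ for all $i$, the empirical covariance matrix of the $Z_i$ has eigenvalues at least $1/K$, and $\osc(\eta^0)\le K$.
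\end{assumption}

\begin{assumption}[Approximately log-linear mean]\label{as:mean}
There are $\theta>0$, $\|\beta\|\le K$ and $\zeta\in[0,1/2]$ such that $\mu_i=\theta\exp(\beta^\top Z_i)$ satisfies $|\E[Y_i\mid Z_i]-\mu_i|\le\zeta\mu_i$ for all $i$.
\end{assumption}

\begin{assumption}[Second moments]\label{as:moment}
Each $Y_i$ is a nonnegative integer, and $\E[Y_i^2\mid Z_i]\le K(\mu_i+\mu_i^2)$.
\end{assumption}

The expression level $\theta$ is unrestricted. Subject to these moment conditions, dispersion and zero inflation may vary with $Z_i$ in any manner. We define the effective sample size
\[
\lambda=n\bar v\min(\theta,1),
\]
and write $\P^*$ and $\E^*$ for probability and expectation given $(Z,\mathbf s)$.

\begin{theorem}[Confounder adjustment at every sparsity and level]\label{thm:main}
Suppose that $H_0$ and Assumptions \ref{as:design}--\ref{as:moment} hold and that $\rho\le\ep^2$. Put
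\[
\delta=\rho/\ep^2,\qquad\Delta=\rho\zeta\sqrt\lambda/\ep .
\]
Then the $p$-value of Algorithm \ref{algo} satisfies, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\left|\log\frac{\P^*(p\le\alpha)}{\alpha}\right|\le C\left\{\delta\,\ell(\alpha)+\Delta\sqrt{\ell(\alpha)}+\Delta^2\right\},
\end{equation}
where $C$ depends only on $K$ and $d$.
\end{theorem}

The bound is two-sided, so it limits conservativeness as well as inflation. With a correct mean model ($\zeta=0$), the relative error vanishes whenever $\delta\,\ell(\alpha)\to0$. In the example of Proposition \ref{prop:failure}, marginal permutations with any fixed $\ep$ are therefore asymptotically exact at every fixed level. If $\lambda$ is bounded, the same conclusion holds for any $\zeta\le1/2$.

Two variants are useful in practice. First, setting $N=0$ in step 4 gives a nonrandom $p$-value whose type-I error is at most twice that of $p$, because it is at least $p$ whenever $N\ge0$. Second, one may rank $T$ among $M$ independently permuted and dithered copies. That Monte Carlo $p$-value is at most $j/(M+1)$ exactly when $p$ lies below the $j$th smallest of $M$ independent uniforms. For $\zeta=0$, the upper bound $\min\{1,\alpha(e/\alpha)^{C\delta}\}$ is concave and nondecreasing in $\alpha$, so it carries over by Jensen's inequality.

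Strong confounding is handled by stratifying. No propensity model is fitted.

\begin{corollary}[Lipschitz confounding]\label{cor:strata}
Suppose that $H_0$ and Assumptions \ref{as:design}--\ref{as:moment} hold with $\zeta=0$, and that $|\eta_i-\eta_j|\le K\|Z_i-Z_j\|$ for all $i,j$. Take $\eta^0=0$, let the strata be the cells of a cubic grid of side $n^{-1/(d+1)}$, and set $\ep=n^{-1/(4d+4)}$. Then for $n\ge n_0(K,d)$ and all $\alpha\in(0,1)$,
\[
\left|\log\frac{\P^*(p\le\alpha)}{\alpha}\right|\le Cn^{-1/(2d+2)}\,\ell(\alpha).
\]
\end{corollary}

This follows from Theorem \ref{thm:main} because $\rho\le K\sqrt d\,n^{-1/(d+1)}$. Suppose that $m$ genes are tested, that the null genes satisfy these conditions, and that $\log m=o(n^{1/(2d+2)})$. Then Bonferroni's correction at a fixed level $\alpha$ has family-wise error at most $\alpha\{1+o(1)\}$, whatever the expression levels of the genes and the dependence among them.

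The argument is not specific to counts or to parametric regression.

\begin{proposition}[Arbitrary regression methods]\label{prop:ml}
Let the $Y_i$ be real-valued and let $r_i=Y_i-\hat m(Z_i)$, where $\hat m$ is fixed or is fitted to independent data on which we condition. Let $V_i>0$ be known functions of $Z$ with $\E[r_i^2\mid Z_i]\le KV_i$. Run steps 4--5 of Algorithm \ref{algo} with $a^2=\ep^2\sum_iv_i(r_i^2+V_i)$. If $H_0$ holds, $\bar v>0$, $\osc(\eta^0)\le K$ and $\rho\le\ep^2$, then (\ref{eq:main}) holds with $C=C(K)$ and
\[
\Delta=\frac\rho\ep\cdot\frac{\sum_iv_i\left|\E[Y_i\mid Z_i]-\hat m(Z_i)\right|}{(\sum_iv_iV_i)^{1/2}} .
\]
\end{proposition}

For $V_i=1$, the quantity $\ep\Delta$ is $\sqrt{n\bar v}$ times the propensity error $\rho$ times a weighted mean absolute regression error. This is the familiar doubly robust product.

\subsection{Power and a lower bound}

In the classical regime, vanishing noise costs no power to first order.

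\begin{proposition}[Local power]\label{prop:power}
Let the $(X_i,Z_i)$ be i.i.d.\ from a fixed law under which Assumption \ref{as:design} holds with probability tending to one. Let $Y_i\mid X_i,Z_i\sim\mathrm{NB}_\phi(\mu_ie^{\gamma X_i/\sqrt n})$, where $\mu_i=\theta\exp(\beta^\top Z_i)$ and the parameters $\gamma$, $\theta>0$, $\|\beta\|\le K$ and $\phi\ge1/K$ are fixed. Run Algorithm \ref{algo} with $\eta^0=0$ and $\bar\phi=\phi$. Suppose that $\ep$, $\rho$ and $|\mathcal B|/n$ are bounded by deterministic sequences tending to zero. Then
\[
\P(p\le\alpha)\to\Phi\left(\gamma\sqrt{\mathcal I}-\Phi^{-1}(1-\alpha)\right),\qquad
\mathcal I=\E\left[\Var(X_i\mid Z_i)\frac{\mu_i}{1+\phi\mu_i}\right].
\]
\end{proposition}

The choices in Corollary \ref{cor:strata} meet these conditions. When $X_i\indep Z_i$, the limit is the power of the parametric NB score test.

The factor $\alpha^{-C\delta}$ in Theorem \ref{thm:main} grows as $\alpha$ decreases. Our last result shows that a factor of this type is forced on any test that is powerful against a complete knockout. Let $F_0$ and $F_1$ be the laws of $\mathrm{Bern}(\theta)$ and $2\,\mathrm{Bern}(\theta/2)$, and let $F=(F_0+F_1)/2$. Under the \textit{knockout alternative}, $Z_i\sim\mathrm{Unif}[0,1]$ is independent of $(X_i,Y_i)$, $X_i\sim\mathrm{Bern}(1/2)$, control counts have law $F$, and treated counts are zero.

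\begin{proposition}[Lower bound]\label{prop:lower}
Fix $1\le s<n$ and $\theta,\rho\in(0,1]$. Condition on $\sum_iX_i=s$ and put $\alpha=(1-3\theta/4)^s$. Consider the i.i.d.\ laws satisfying $H_0$ for which $Z_i\sim\mathrm{Unif}[0,1]$, $\E[Y_i\mid Z_i]=\theta$, $\E[Y_i^2\mid Z_i]\le2\theta$, and the log-odds of treatment have range at most $\rho$. If a test has power $\pi$ against the knockout alternative, then the supremum of its type-I error over these laws is at least $\pi\alpha^{1-\rho/7}$.
\end{proposition}

If all counts have law $F$, independently of treatment, then the rule that rejects when every treated count is zero has level $\alpha$. It also has power one. No test can match this power and avoid inflation by $\alpha^{-\rho/7}$, even with a known mean.

\subsection{Conceptual comparison to existing methods}

Earlier guarantees for permutation tests with an imperfect reference law are mainly of two kinds. Total variation bounds (Berrett et al., 2020; Kim et al., 2022) hold in finite samples and allow general statistics. They are additive, so they say little at small $\alpha$. They also need the full conditional law of the treatment or of the response to be well approximated. Without conditions on the response, they typically require $\rho\sqrt{n\bar v}\to0$. Theorem \ref{thm:main} is limited to linear statistics, but for a correct mean and fixed $\alpha$ and $\ep$ it needs only $\rho\to0$.

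Studentization and double robustness results (Niu et al., 2024a; Barry et al., 2025; Ai and Niu, 2026) tolerate a much less accurate reference law. They require an asymptotically Gaussian statistic and concern fixed levels. Theorem \ref{thm:main} needs neither condition, and Proposition \ref{prop:failure} shows that the first cannot be dropped for the permuted score tests.

\section{Additional related literature}\label{sec:literature}

\paragraph{Resampling-based testing.} Combining exactness with asymptotic robustness through studentization was developed by Janssen (1997), Chung and Romano (2013) and DiCiccio and Romano (2017). Permuting treatments against regression residuals, within strata or with bounded odds ratios, is treated by Rosenbaum (2002). Guo and Rothenh\"ausler (2023) study regression adjustment after inexact matching, and Chen, Hore and Barber (2026) study adaptive bins for local permutations. Niu et al.\ (2024b) obtain relative-error saddlepoint approximations to resampling $p$-values. Our comparison is instead between the resampling law and the true null law.

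\paragraph{Probabilistic tools.} Within a stratum, $P_h$ is the rejective sampling law of H\'ajek (1964). Our swap identity is an instance of Stein's method of exchangeable pairs. Chatterjee (2007) used that method for concentration, and Chen, Fang and Shao (2013) used it for relative errors in normal approximation. Tian and Taylor (2018) used added noise to control probabilities of rare events in selective inference. Lemma \ref{lem:self} combines arguments of de la Pe\~na, Klass and Lai (2004) and Bercu and Touati (2008). The proof of Proposition \ref{prop:lower} hides a confounder in a continuous covariate, following Shah and Peters (2020).

\section{Discussion}\label{sec:discussion}

The exactness of a covariate-adjusted permutation test can be lost abruptly under weak confounding. After dithering, and under the conditions of Theorem \ref{thm:main}, the error instead grows continuously with the confounding, uniformly over sparsity.

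The results have several limitations. We have not computed the constants or run simulations, so the theory gives rates rather than numerical corrections. We do not claim that the dependence on $\ep$ is optimal. The treatment is binary and the statistic is not studentized. Strong confounding therefore requires strata or a propensity model, and the local power may then fall below that of the parametric score test. Extending Theorem \ref{thm:tail} to studentized and quadratic statistics is a natural next step.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.
\item Barry, T., Mason, K., Roeder, K. and Katsevich, E. (2024). Robust differential expression testing for single-cell CRISPR screens at low multiplicity of infection. \textit{Genome Biol.} 25.
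\item Barry, T., Niu, Z., Katsevich, E. and Lin, X. (2025). The permuted score test for robust differential expression analysis. arXiv:2501.03530.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \textit{Ann. Appl. Probab.} 18.
\item Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. \textit{J. R. Stat. Soc. B} 82.
\item Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probab. Theory Related Fields} 138.
\item Chen, D., Hore, R. and Barber, R. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
\item Chen, L., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. \textit{Ann. Probab.} 41.
\item Chung, E. and Romano, J. (2013). Exact and asymptotically robust permutation tests. \textit{Ann. Statist.} 41.
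\item de la Pe\~na, V., Klass, M. and Lai, T. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \textit{Ann. Probab.} 32.
\item DiCiccio, C. and Romano, J. (2017). Robust permutation tests for correlation and regression coefficients. \textit{J. Amer. Statist. Assoc.} 112.
\item Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \textit{Biometrika} 110.
\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \textit{Ann. Math. Statist.} 35.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Ann. Math. Statist.} 23.
\item Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \textit{Statist. Probab. Lett.} 36.
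\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \textit{Ann. Statist.} 11.
\item Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \textit{Ann. Statist.} 50.
\item Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024a). Reconciling model-X and doubly robust approaches to conditional independence testing. \textit{Ann. Statist.} 52.
\item Niu, Z., Huang, Z., Ray Choudhury, J. and Katsevich, E. (2024b). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911.
\item Rosenbaum, P. (2002). Covariance adjustment in randomized experiments and observational studies. \textit{Statist. Sci.} 17.
\item Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \textit{Ann. Statist.} 48.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \textit{Ann. Statist.} 46.
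\end{list}}

\newpage
\appendix

\textbf{Organization of Appendix}: Notation is collected in Section \ref{app:notation}, general lemmas in Section \ref{app:general}, and lemmas for the count model in Section \ref{app:count}. Sections \ref{app:failure}--\ref{app:last} prove the results of the main text in order.

\section{Notation}\label{app:notation}

The positive constants $c$ and $C$ may change from line to line. In Sections \ref{app:general} and \ref{app:tail} they depend at most on $A$. In Sections \ref{app:count} and \ref{app:main} they depend at most on $K$ and $d$. We write $x^{ij}$ for $x$ with coordinates $i$ and $j$ exchanged. A variable $U$ is \textit{sub-Gaussian with scale $\varsigma$} if $\log\E e^{tU}\le\varsigma^2t^2$ for all real $t$.

Strata are independent under $P_h$, and those with $v_B=0$ are deterministic. In a stratum with $s_B>n_B/2$, we may replace $(X_i,h_i,r_i)$ by $(1-X_i,-h_i,-r_i)$ without changing the centered statistic. In Sections \ref{app:general} and \ref{app:tail} we therefore assume that $1\le s_B\le n_B/2$, so that $v_B=s_B/n_B$. Parts (c) and (d) of Lemma \ref{lem:basic} hold in every stratum by the same reduction.

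\section{General lemmas}\label{app:general}

In Lemmas \ref{lem:basic} and \ref{lem:stein}, $X\sim P_\eta$ with $\osc(\eta)\le A$. For $i\in B$ we put $w_i=\exp(\eta_i-\min_{j\in B}\eta_j)\in[1,e^A]$.

\begin{lemma}[Weighted permutations]\label{lem:basic}
Let $i,j\in B$.
\begin{enumerate}
\item[(a)] For every $f$, $\;w_j\E[X_i(1-X_j)f(X^{ij})]=w_i\E[X_j(1-X_i)f(X)]$.
\item[(b)] $\E X_i\le e^Av_B$.
\item[(c)] $L=\sum_{i\in B}c_i(X_i-\E X_i)$ is sub-Gaussian with scale $C\min\{\|c\|_2,\sqrt{s_B}\|c\|_\infty\}$. If $\|c\|_\infty\le1$, then $\log\E e^L\le Cv_B\|c\|_2^2$.
\item[(d)] If also $\osc(\eta^0)\le A$, then $|E_\eta X_i-E_{\eta^0}X_i|\le Cv_B\osc(\eta-\eta^0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_i=1$ and $x_j=0$, then $w_jP_\eta(x)=w_iP_\eta(x^{ij})$, which gives (a). Taking $f=1$ gives $\E X_i\le e^A\E X_j$, and averaging over $j\in B$ gives (b).

Independent Bernoulli variables conditioned on their sum are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\Cov(X_i,X_j)\le0$ for $i\ne j$, and $\E\prod_ie^{c_iX_i}\le\prod_i\E e^{c_iX_i}$ when the $c_i$ share a sign. Separating the two signs by Cauchy--Schwarz gives
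\[
\log\E e^L\le\tfrac12\sum_{i\in B}\log\E e^{2c_i(X_i-\E X_i)}.
\]
By Hoeffding's lemma this is at most $\|c\|_2^2/4$. If $\|c\|_\infty\le1$, it is also at most
\[
\tfrac12\sum_{i\in B}(e^{2c_i}-1-2c_i)\,\E X_i\le Cv_B\|c\|_2^2\le Cs_B\|c\|_\infty^2 .
\]
If $\|c\|_\infty>1$, then $L\le2s_B\|c\|_\infty^2$. Applying these bounds to all multiples of $c$ proves (c).

For (d), let $h=\eta-\eta^0$. Along the path $\eta^0+uh$, the derivative of $\E X_i$ is $\sum_{j\in B\setminus\{i\}}(h_j-h_i)\Cov(X_i,X_j)$. These covariances are nonpositive and sum to $-\Var(X_i)$. By (b), the derivative is at most $e^Av_B\osc(h)$ in absolute value.
\end{proof}

\begin{lemma}[Covariance identity]\label{lem:stein}
Let $\osc(h)\le\rho$ with $\rho>0$. There are numbers $k_i$, with $|k_i|\le\rho/n_B$ for $i\in B$, such that the following holds. Put
\[
J_B=\sum_{i\in B}k_iX_i,\qquad M_B=\sum_{j\in B}w_j(1-X_j),
\]
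and let $R_B$ be $J_B(M_B-\E M_B)$ minus its mean. Then $\E J_B=0$, $\;\E\exp\{|R_B|/(C\rho v_B)\}\le2$, and for every $f$,
\begin{equation}\label{eq:stein}
\Cov(f(X),h^\top X)=\sum_B\sum_{i,j\in B}k_iw_j\,\E\left[X_i(1-X_j)\{f(X)-f(X^{ij})\}\right]-\sum_B\E[f(X)R_B].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(a), for $i\in B$,
\[
\sum_{j\in B}w_j\E\left[X_i(1-X_j)\{f(X)-f(X^{ij})\}\right]=\E\left[f(X)\{X_iM_B-s_Bw_i(1-X_i)\}\right].
\]
The last expression in braces equals $X_i(\E M_B+s_Bw_i)-s_Bw_i+X_i(M_B-\E M_B)$. Set
\[
k_i=\frac{h_i-c_B}{\E M_B+s_Bw_i},
\]
where $c_B$ is the weighted average of $(h_i)_{i\in B}$ that makes $\E J_B=0$. The denominator is at least $n_B$, so $|k_i|\le\rho/n_B$.

Multiplying by $k_i$ and summing shows that the double sum in (\ref{eq:stein}) equals $\E[f(X)(h^\top X+\sum_BR_B-c_0)]$ for a constant $c_0$. Taking $f=1$ gives $c_0=\E[h^\top X]$, which proves (\ref{eq:stein}).

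By Lemma \ref{lem:basic}(c), $J_B$ and $M_B-\E M_B$ are sub-Gaussian with scales $C\rho\sqrt{s_B}/n_B$ and $C\sqrt{s_B}$. Their product is therefore sub-exponential with scale $C\rho v_B$, and so is $R_B$.
\end{proof}

\begin{lemma}[Envelope for a smoothed tail]\label{lem:envelope}
Let $S$ be a real random variable, $a>0$ and $t\in\R$. Define
\[
\chi(y)=\Phi\left(\frac{y-t}a\right),\qquad G=\E\chi(S),\qquad\tau=\frac a{\sqrt{\ell(G)}},\qquad\psi=\chi+G .
\]
\begin{enumerate}
\item[(a)] $0\le\chi'\le C\psi/\tau$, $\;|\chi''|\le C\psi/\tau^2$, and $\psi(y+z)\le e^{C|z|/\tau}\psi(y)$.
\item[(b)] For every bounded random variable $U$, $\;\E[\psi(S)U]\le2G\{\ell(G)+\log\E e^U\}$.
\item[(c)] As a function of $t$, $\sqrt{\ell(G)}$ is Lipschitz with constant $C/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell(G)\ge1$. For $z\ge-2\sqrt\ell$, the Mills ratio bound gives $\Phi'(z)\le C\sqrt\ell\,\Phi(z)$ and $|\Phi''(z)|\le C\ell\,\Phi(z)$. For $z<-2\sqrt\ell$, both $\Phi'(z)$ and $|\Phi''(z)|$ are at most $Ce^{-z^2/4}\le CG$. This proves the derivative bounds. The first of them makes $\log\psi$ Lipschitz with constant $C/\tau$.

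The variable $q=\psi(S)/(2G)$ has mean one and is at most $1/G$. Jensen's inequality under the density $q$ gives $\E[q(U-\log q)]\le\log\E e^U$, which proves (b).

Finally, $|\partial_tG|=\E\chi'(S)\le CG\sqrt\ell/a$ by (a), which proves (c).
\end{proof}

\begin{lemma}[Self-normalized sums]\label{lem:self}
Let $\xi_1,\dots,\xi_n$ be independent with mean zero and finite variance, and put $Q=\sum_i(\xi_i^2+\E\xi_i^2)$. Then, with $0/0=0$,
\[
\E\exp\left\{\frac{(\sum_i\xi_i)^2}{4(Q+\E Q)}\right\}\le2 .
\]
\end{lemma}

\begin{proof}
Assume $\E Q>0$. Since $e^{x-x^2/2}\le1+x+x^2/2$, we have $\E\exp(t\sum_i\xi_i-t^2Q/2)\le1$ for all $t$. Integrating over $t\sim N(0,1/\E Q)$ gives
\[
\E\left[\left(1+\frac Q{\E Q}\right)^{-1/2}\exp\left\{\frac{(\sum_i\xi_i)^2}{2(Q+\E Q)}\right\}\right]\le1 .
\]
The claim follows from Cauchy--Schwarz, because $\E(1+Q/\E Q)^{1/2}\le\sqrt2$.
\end{proof}

\section{Lemmas for the count model}\label{app:count}

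In this section $H_0$ and Assumptions \ref{as:design}--\ref{as:moment} hold, and $\rho\le1$. The quantities $\hat\mu$, $r$ and $a$ come from Algorithm \ref{algo}. Let $Y_+=\sum_iY_i$ and $\tilde Z_i=(1,Z_i^\top)^\top$.

\begin{lemma}[Accuracy of the fit]\label{lem:fit}
For all $i$, we have $cY_+/n\le\hat\mu_i\le CY_+/n$ and
\[
|\hat\mu_i-\mu_i|\le\frac Cn\Big\|\sum_j\tilde Z_j(Y_j-\mu_j)\Big\| .
\]
\end{lemma}

\begin{proof}
Let $\Psi(\beta')=\log\sum_j\exp(\beta'^\top Z_j)$ and $q_i(\beta')=\exp\{\beta'^\top Z_i-\Psi(\beta')\}$. On the ball $\|\beta'\|\le K$, each $q_i$ lies in $[c/n,C/n]$ and is $(C/n)$-Lipschitz. Assumption \ref{as:design} then gives $\nabla^2\Psi\succeq cI$ on this ball.

Profiling out the intercept gives $\hat\mu_i=Y_+q_i(\hat\beta)$, where $\hat\beta$ maximizes $\sum_jY_j\beta'^\top Z_j-Y_+\Psi(\beta')$ over the ball. Strong concavity and first-order optimality yield
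\[
cY_+\|\hat\beta-\beta\|\le\Big\|\sum_jY_j\{Z_j-\nabla\Psi(\beta)\}\Big\|=\Big\|\sum_j(Y_j-\mu_j)\{Z_j-\nabla\Psi(\beta)\}\Big\| .
\]
Since $\mu_i=q_i(\beta)\sum_j\mu_j$, we also have $|\hat\mu_i-\mu_i|\le(C/n)\{|\sum_j(Y_j-\mu_j)|+Y_+\|\hat\beta-\beta\|\}$. Combining the two bounds proves the lemma.
\end{proof}

Define the shift in the mean of the statistic by
\begin{equation}\label{eq:bias}
b=\sum_ic_ir_i,\qquad c_i=E_\eta X_i-E_{\eta^0}X_i .
\end{equation}
The $c_i$ are functions of $(Z,\mathbf s)$, and $|c_i|\le C\rho v_i$ by Lemma \ref{lem:basic}(d).

\begin{lemma}[Size of the shift]\label{lem:bias}
There is a random variable $U\ge0$ with $\E^*e^{U^2/C}\le2$ such that
\[
|b|/a\le C(\rho/\ep)\left(U+\zeta\sqrt\lambda\right).
\]
\end{lemma}

\begin{proof}
If $\rho$, $\bar v$ or $Y_+$ is zero, then $b=0$. Otherwise, multiply $r$ and $a$ by $1+\bar\phi\hat\theta$, which leaves $b/a$ unchanged. Then $r_i=g(Z_i)(Y_i-\hat\mu_i)$, where
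\[
g(z)=\{1-\omega+\omega\exp(\hat\beta^\top z)\}^{-1}\quad\text{for some }\omega\in[0,1].
\]
Put $u_i=v_i+\bar v\le1$. Since $c\le g(Z_i)\le C$ and $\bar\phi\ge1/K$,
\begin{equation}\label{eq:alower}
a^2\ge c\ep^2\sum_iu_i(Y_i^2+\hat\mu_i+\hat\mu_i^2).
\end{equation}
Under $\P^*$, the variables $\xi_i=Y_i-\E[Y_i\mid Z_i]$ are independent with mean zero. Lemma \ref{lem:fit} and Assumption \ref{as:mean} give
\begin{equation}\label{eq:three}
|b|\le\Big|\sum_ic_ig(Z_i)\xi_i\Big|+C\rho\Big\|\sum_i\bar v\tilde Z_i\xi_i\Big\|+C\rho\zeta n\bar v\theta .
\end{equation}

\underline{The random terms}. Let $\mathcal D=\sum_iu_i(Y_i^2+\theta+\theta^2)$. For nonrandom $|d_i|\le u_i$, Lemma \ref{lem:self} and Assumption \ref{as:moment} give
\begin{equation}\label{eq:selfD}
\E^*\exp\Big\{\Big(\sum_id_i\xi_i\Big)^2\Big/(C\mathcal D)\Big\}\le2 .
\end{equation}
The function $g$ is random, but each of its derivatives is bounded on $[-2K,2K]^d$ uniformly in $(\omega,\hat\beta)$. Multiply it by a fixed smooth cutoff and expand in a real Fourier series. On $[-K,K]^d$ this gives $g=\sum_k\hat g_ke_k$, with $|e_k|\le1$ and $|\hat g_k|\le C\pi_k$ for nonrandom weights $\pi_k$ summing to one.

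The first two terms of (\ref{eq:three}) are thus at most $C\rho$ times a nonrandom convex combination of terms $|\sum_id_i\xi_i|$. By (\ref{eq:selfD}) and Jensen's inequality, they are at most $C\rho\sqrt{\mathcal D}\,U_1$, where $\E^*e^{U_1^2/C}\le2$.

\underline{Typical total count}. On the event $\mathcal A=\{Y_+\ge\E^*Y_+/2\}$, Lemma \ref{lem:fit} gives $\hat\mu_i\ge c\theta$. By (\ref{eq:alower}),
\[
a^2\ge c\ep^2\mathcal D\ge c\ep^2n\bar v(\theta+\theta^2).
\]
Hence $|b|/a\le C(\rho/\ep)(U_1+\zeta\sqrt\lambda)$ on $\mathcal A$.

\underline{Small total count}. Let $n_*=n\min(\theta,1)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's bound gives
\[
\P^*(\mathcal A^c)\le\exp\left\{-\frac{(\E^*Y_+)^2}{8\sum_i\E^*Y_i^2}\right\}\le e^{-cn_*}.
\]
On $\mathcal A^c$, at most $\min(n,Y_+)\le Cn_*$ counts are nonzero. Lemma \ref{lem:fit}, Cauchy--Schwarz and (\ref{eq:alower}) give
\[
|b|\le C\rho\sum_iv_i(Y_i+Y_+/n)=C\rho\sum_iu_iY_i\le C(\rho/\ep)\,a\sqrt{n_*}.
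\]
The variable $U_2=\sqrt{n_*}\,\mathbf 1_{\mathcal A^c}$ satisfies $\E^*e^{cU_2^2}\le2$. Taking $U=U_1+U_2$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:failure}}\label{app:failure}

Let $n_z$ be the number of units with $Z_i=z$, and let $s=\sum_iX_i$. The regression is saturated, so the fitted mean in each class is the class average. Let $W_z$ be the common value of $\hat W_i$ in class $z$, let $\mu_z$ be the true mean, and let $Q_z=\sum_{i:Z_i=z}r_i^2$. By Chebyshev's inequality, $2n_z/n$, $s/\sqrt n$, $W_z/\mu_z$ and $Q_z/(n_z\mu_z)$ all tend to one in probability. Statements below hold with probability tending to one.

For an assignment $x$, let $s_z$ be the number of treated units in class $z$, and let $u=s_1/s$. The observed value is $u_{\mathrm{obs}}=1/2+\rho_n/4+o_p(\rho_n)$, while $n_1/n=1/2+o_p(\rho_n)$. Call $x$ \textit{typical} if $|u-1/2|\le\rho_n/10$. By Hoeffding's inequality for sampling without replacement, all but a fraction $e^{-c\rho_n^2\sqrt n}$ of permutations are typical.

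Call $x$ \textit{empty} if $x^\top Y=0$. The observed assignment is empty with probability $\{1-\P(X_1Y_1>0)\}^n\to e^{-\lambda_0}$. It suffices to show that, on this event, every typical $x$ has a strictly larger statistic than $X$. Put
\[
H(u)=s\{(1-u)W_0+uW_1\},
\]
which converges uniformly to $2\lambda_0(1+u)/3$. Then $r^\top x\ge-H(u)$, with equality for empty $x$.

\underline{The statistic $T^{\mathrm{info}}$}. Its squared denominator is $\sum_zW_zs_z(1-s_z/n_z)$, which lies between $(1-3n^{-1/2})H(u)$ and $H(u)$. Thus every $x$ satisfies
\[
T^{\mathrm{info}}(x)\ge-\{H(u)/(1-3n^{-1/2})\}^{1/2},
\]
which proves the last claim of the proposition. If $X$ is empty, then $T^{\mathrm{info}}(X)\le-H(u_{\mathrm{obs}})^{1/2}$. For typical $x$ we have $H(u_{\mathrm{obs}})/H(u)\ge1+c\rho_n$. Since $\rho_n\sqrt n\to\infty$, it follows that $T^{\mathrm{info}}(x)>T^{\mathrm{info}}(X)$.

\underline{The statistic $T^{\mathrm{emp}}$}. For empty $x$, its squared denominator is
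\[
\sum_z\left\{(1-2s_z/n_z)s_zW_z^2+(s_z/n_z)^2Q_z\right\}.
\]
Hence $\sqrt n/T^{\mathrm{emp}}(x)^2$ is a ratio of quadratics in $u$ whose coefficients converge. Its limit is
\[
\frac{1+3u+(3/\lambda_0)\{(1-u)^2+2u^2\}}{(1+u)^2},
\]
which has derivative $-4/27$ at $u=1/2$. On empty assignments, $T^{\mathrm{emp}}$ is therefore negative, of order $n^{1/4}$, and strictly decreasing in $u$ on a fixed neighborhood of $1/2$. This handles typical empty $x$. If $x$ is not empty, its denominator is at least $1/2$ and its numerator is at least $-2\lambda_0$. So $T^{\mathrm{emp}}(x)\ge-4\lambda_0>T^{\mathrm{emp}}(X)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}

Assume $\rho>0$ and let $h=\eta-\eta^0$. Fix $u\in[0,1]$ and work under $P_{\eta^0+uh}$, noting that $\osc(\eta^0+uh)\le A$. Let $S=r^\top X-\E[r^\top X]$, and take $\chi,G,\tau,\psi$ from Lemma \ref{lem:envelope}, so that $G=G_{\eta^0+uh}(t)$. Put
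\[
\kappa=\E\chi'(S)\le CG/\tau,\qquad f(X)=\chi(S)-\kappa S,\qquad D=\ell(G)+\frac{\sigma^2}{\tau^2}=\ell(G)\left(1+\frac{\sigma^2}{a^2}\right).
\]
Differentiating both the law and the centering gives $dG/du=\Cov(f(X),h^\top X)$. We show that
\begin{equation}\label{eq:goal}
|\Cov(f(X),h^\top X)|\le C\rho GD .
\end{equation}
This says that $|d\log\ell(G)/du|\le C\rho(1+\sigma^2/a^2)$, and integrating over $u$ proves the theorem.

We apply Lemma \ref{lem:stein}. Define
\[
\tilde r_i=r_i\mathbf 1\{|r_i|\le\tau\},\qquad m_i=\min(1,r_i^2/\tau^2),\qquad\Sigma_B=\sum_{i\in B}r_i^2,
\]
so that $\sigma^2=\sum_Bv_B\Sigma_B$. When $X_i=1$ and $X_j=0$, write
\begin{equation}\label{eq:split}
f(X)-f(X^{ij})=\{\chi'(S)-\kappa\}(\tilde r_i-\tilde r_j)+e_{ij}.
\end{equation}
The right side of (\ref{eq:stein}) then has three parts, which we bound in turn.

\medskip
\underline{Step 1: the errors $e_{ij}$}. Let $S^{ij}=S-r_i+r_j$. We claim that
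\[
|e_{ij}|\le C(m_i+m_j)\{\psi(S)+\psi(S^{ij})\}+CG(r_i^2+r_j^2)/\tau^2 .
\]
If $|r_i|,|r_j|\le\tau$, this follows from Taylor's theorem and Lemma \ref{lem:envelope}(a). Otherwise $m_i+m_j\ge1$, and we use $\chi\le\psi$, $\tau\chi'\le C\psi$ and $|r_i-\tilde r_i|\le r_i^2/\tau$.

Lemma \ref{lem:basic}(a) converts the terms involving $\psi(S^{ij})$ into terms involving $\psi(S)$. Also, $|k_i|\le\rho/n_B$ and
\[
\frac1{n_B}\sum_{i,j\in B}X_i(1-X_j)(m_i+m_j)\le\sum_{i\in B}(X_i+v_B)m_i,
\]
and likewise with $r_i^2$ in place of $m_i$. The $e_{ij}$ therefore contribute at most
\[
C\rho\,\E\Big[\psi(S)\sum_i(X_i+v_i)m_i\Big]+C\rho G\sigma^2/\tau^2 .
\]
By Lemma \ref{lem:basic}(b) and (c), $\log\E\exp(\sum_im_iX_i)\le C\sum_iv_im_i\le C\sigma^2/\tau^2$. Lemma \ref{lem:envelope}(b) now bounds the contribution by $C\rho GD$.

\medskip
\underline{Step 2: the linear part}. The first term of (\ref{eq:split}) contributes $\E[\chi'(S)(\Gamma-\E\Gamma)]$, where $\Gamma=\sum_B\Gamma_B$ and
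\[
\Gamma_B=J_B'M_B-J_BM_B',\qquad J_B'=\sum_{i\in B}k_i\tilde r_iX_i,\qquad M_B'=\sum_{j\in B}w_j\tilde r_j(1-X_j).
\]
Dropping the subscript $B$ on $J$ and $M$,
\[
\Gamma_B-\E J'\,\E M=(J'-\E J')M+(\E J')(M-\E M)-J(M'-\E M')-J\,\E M' .
\]
Let $\bar r=n_B^{-1}\sum_{i\in B}|\tilde r_i|$. We have $M\le Cn_B$, $|\E J'|\le\rho\bar r$, $|J|\le\rho$, $|\E M'|\le Cn_B\bar r$ and $\E J=0$. Hence
\[
|\Gamma_B-\E J'\,\E M|\le C_1\rho\sum_{l=1}^4|L_l|,
\]
where each $L_l$ is a centered linear statistic of stratum $B$. Its coefficients are bounded either by $|\tilde r_i|$ or by $\bar r$. In both cases they are at most $\tau$, and their squares sum to at most $\Sigma_B$. Lemma \ref{lem:basic}(c) gives
\[
\E\cosh(L_l/\tau)\le\exp(Cv_B\Sigma_B/\tau^2).
\]
Any bounded $U$ with an independent copy $U'$ satisfies $\E e^{\pm(U-\E U)}\le\E\cosh(U-U')\le\E\cosh(2U)$. Apply this to $U=(\Gamma_B-\E J'\,\E M)/(8C_1\rho\tau)$, use the convexity of $\cosh$, and multiply over strata. The result is
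\[
\log\E\exp\left\{\frac{|\Gamma-\E\Gamma|}{8C_1\rho\tau}\right\}\le\log2+C\sigma^2/\tau^2 .
\]
By Lemma \ref{lem:envelope}(a) and (b), the linear part is at most $(C/\tau)\,\E[\psi(S)|\Gamma-\E\Gamma|]\le C\rho GD$ in absolute value.

\medskip
\underline{Step 3: the terms $\E[f(X)R_B]$}. Let $S_B$ be the centered contribution of stratum $B$ to $S$. It is sub-Gaussian with scale $C\sqrt{\Sigma_B}$. By independence of the strata and Lemma \ref{lem:stein},
\begin{equation}\label{eq:SR}
|\E[SR_B]|=|\E[S_BR_B]|\le C\rho v_B\sqrt{\Sigma_B}.
\end{equation}

First consider the strata with $\Sigma_B>\tau^2$, and write $\sum'$ for the sum over them. Then $\sum'v_B\le\sigma^2/\tau^2$. Lemma \ref{lem:stein} and Jensen's inequality give $\E\exp\{|R_B|/(C\rho)\}\le2^{v_B}$. By independence and Lemma \ref{lem:envelope}(b),
\[
\E\left[\chi(S)\textstyle\sum'|R_B|\right]\le C\rho GD .
\]
By (\ref{eq:SR}), we also have $\kappa\sum'|\E[SR_B]|\le C\rho G\sum'v_B\Sigma_B/\tau^2\le C\rho GD$.

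Now let $\Sigma_B\le\tau^2$, and put $S_-=S-S_B$. This variable is independent of $(S_B,R_B)$, and $\E R_B=0$. Therefore
\[
\E[f(X)R_B]=\E\left[\{\chi(S)-\chi(S_-)-S_B\chi'(S_-)\}R_B\right]+\E[\chi'(S_-)-\chi'(S)]\,\E[S_BR_B].
\]
Between $S_-$ and $S$, Lemma \ref{lem:envelope}(a) gives $|\chi''|\le C\tau^{-2}\psi(S_-)e^{C|S_B|/\tau}$. Since $\Sigma_B\le\tau^2$, each moment of $e^{C|S_B|/\tau}$ is bounded by a constant. Taylor's theorem, H\"older's inequality and (\ref{eq:SR}) yield
\[
|\E[f(X)R_B]|\le C\rho\,\E[\psi(S_-)]\,v_B\Sigma_B/\tau^2 .
\]
Finally, $2G=\E\psi(S)\ge\E[\psi(S_-)]\,\E e^{-C|S_B|/\tau}\ge c\,\E\psi(S_-)$. These strata thus contribute at most $C\rho G\sigma^2/\tau^2$ in total.

Steps 1--3 prove (\ref{eq:goal}). \hfill$\square$

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:ml}}\label{app:main}

In both results, $r$ and $a$ are functions of $(Y,Z,\mathbf s)$, and $a\ge\ep\sigma$. With $b$ as in (\ref{eq:bias}), we also have
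\begin{equation}\label{eq:x}
x:=|b|/a\le C(\rho U/\ep+\Delta),\qquad U\ge0,\quad\E^*e^{U^2/C}\le2 .
\end{equation}
For Theorem \ref{thm:main} this is Lemma \ref{lem:bias}. For Proposition \ref{prop:ml}, write $b=\sum_ic_i(r_i-\E^*r_i)+\sum_ic_i\E^*r_i$. The second sum is at most $Ca\Delta$ in absolute value. Lemma \ref{lem:self} applies to the first sum with
\[
Q+\E^*Q\le C\rho^2\sum_iv_i(r_i^2+V_i)=C\rho^2a^2/\ep^2,
\]
which gives (\ref{eq:x}).

Condition on $(Y,Z,\mathbf s)$, so that $X\sim P_\eta$. Let $t_\alpha$ solve $G_{\eta^0}(t_\alpha)=\alpha$. The test rejects exactly when $T\ge E_{\eta^0}[r^\top X]+t_\alpha$. Its conditional rejection probability is therefore $q=G_\eta(t_\alpha-b)$.

Put $\ell'=\ell(G_\eta(t_\alpha))$. Since $\delta\le1$, Theorem \ref{thm:tail} with $A=K+1$ gives $|\ell'-\ell(\alpha)|\le C\delta\ell(\alpha)$. Lemma \ref{lem:envelope}(c) gives $|\sqrt{\ell(q)}-\sqrt{\ell'}|\le Cx$, and hence
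\[
\ell'-Cx\sqrt{\ell'}\le\ell(q)\le\ell'+Cx\sqrt{\ell'}+Cx^2 .
\]
Because $\log(q/\alpha)=\ell(\alpha)-\ell(q)$, we obtain
\[
-C\left\{\delta\ell(\alpha)+x\sqrt{\ell(\alpha)}+x^2\right\}\le\log(q/\alpha)\le C\left\{\delta\ell(\alpha)+x\sqrt{\ell(\alpha)}\right\}.
\]

It remains to average over $Y$, since $\P^*(p\le\alpha)=\E^*q$. Both $\rho/\ep$ and $(\rho/\ep)^2$ are at most $\delta$. By (\ref{eq:x}), $\log\E^*e^{tU}\le C(t+t^2)$ for $t\ge0$. Taking $t=C(\rho/\ep)\sqrt{\ell(\alpha)}$ gives
\[
\log\E^*[q/\alpha]\le C\left\{\delta\ell(\alpha)+\Delta\sqrt{\ell(\alpha)}\right\}.
\]
Jensen's inequality and $\E^*U^2\le C$ give
\[
\log\E^*[q/\alpha]\ge\E^*\log(q/\alpha)\ge-C\left\{\delta\ell(\alpha)+\Delta\sqrt{\ell(\alpha)}+\Delta^2\right\}.
\]
This proves (\ref{eq:main}). \hfill$\square$

\section{Proofs of Propositions \ref{prop:power} and \ref{prop:lower}}\label{app:last}

\textbf{Proof of Proposition \ref{prop:power}.} First take $\gamma=0$. Let $e_i=\P(X_i=1\mid Z_i)$ and $r_i^*=(Y_i-\mu_i)/(1+\phi\mu_i)$. The conditional variance of $r_i^*$ is $W_i=\mu_i/(1+\phi\mu_i)$. Lemma \ref{lem:fit} gives $\max_i|\hat\mu_i-\mu_i|=O_p(n^{-1/2})$. Hence $\|r-r^*\|=O_p(1)$ and $a=o_p(\sqrt n)$.

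Let $\bar X$ be the vector of stratum means of $X$, and put $D^0=X-\bar X$. Let $D^1$ and $D^2$ be independent within-stratum permutations of $D^0$. Given $(Y,Z,\mathbf s)$, Lemma \ref{lem:basic} shows that $(r-r^*)^\top D^k$ has variance at most $C\|r-r^*\|^2$, and mean at most $C\rho\sqrt n\|r-r^*\|$ in absolute value. We may thus replace $r$ by $r^*$ and ignore the noise, at a cost of $o_p(\sqrt n)$.

Next, $\E[\|\bar X-e\|^2\mid Z]\le|\mathcal B|+n\rho^2=o(n)$. It follows that $r^{*\top}D^0=r^{*\top}(X-e)+o_p(\sqrt n)$.

For $k,l\in\{1,2\}$, consider $n^{-1}\sum_iW_iD_i^kD_i^l$ given $(X,Z)$. Its variance is $O(1/n)$ by Lemma \ref{lem:basic}(c), because $(D_i^k)^2$ is affine in the permuted treatment and, for $k\ne l$, the sum is linear in $D^k$ given $D^l$. Its mean is zero if $k\ne l$. If $k=l$, its mean is $n^{-1}\sum_iW_i\bar X_i(1-\bar X_i)$, which converges in probability to $\mathcal I$.

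Lyapunov's theorem, applied given $(X,Z,D^1,D^2)$, shows that $n^{-1/2}(r^{*\top}D^1,r^{*\top}D^2)$ converges to a pair of independent $N(0,\mathcal I)$ variables. By the second-moment argument of Hoeffding (1952), the scaled permutation distribution converges to $N(0,\mathcal I)$ in probability. Therefore
\[
p=1-\Phi\left(\frac{\sum_i(X_i-e_i)r_i^*}{\sqrt{n\mathcal I}}\right)+o_p(1).
\]
The NB family is locally asymptotically normal in the treatment coefficient, with score $X_ir_i^*$. The covariance of this score with $(X_i-e_i)r_i^*$ is $\mathcal I$. Contiguity and Le Cam's third lemma give the stated limit. \hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:lower}.} Define a law for $(X,V,Y)$, with binary $V$, as follows. Let $X\sim\mathrm{Bern}(1/2)$,
\[
\P(V=1\mid X=0)=\frac12,\qquad\P(V=1\mid X=1)=\frac{e^\rho}{1+e^\rho},\qquad Y\mid X,V\sim F_V .
\]
The log-odds of $X$ given $V=1$ and given $V=0$ differ by $\rho$.

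Divide $[0,1]$ into $M$ equal intervals and label them with independent copies of $V$. Given the labels, draw $Z_i$ uniformly. Then draw $(X_i,Y_i)$ from the law of $(X,Y)$ given that $V$ equals the label of the interval containing $Z_i$. Every labeling yields a null law in the stated class.

As $M\to\infty$, the $Z_i$ fall in distinct intervals with probability tending to one. The mixture over labelings thus converges in total variation to the law under which the $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, independent of $Z$. Conditionally on $\sum_iX_i=s$, the rejection probability under a mixture is a weighted average of those under its components. The supremum of the type-I error is therefore at least the rejection probability under this limit law.

Under the limit law, control counts have law $F$. A treated count is nonzero with probability $3\theta\omega/4$, where
\[
\omega=1-\tfrac13\tanh(\rho/2)\le1-\rho/7 .
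\]
By Bernoulli's inequality, all $s$ treated counts vanish with probability $(1-3\theta\omega/4)^s\ge\alpha^\omega$. Given this event, the data follow the knockout alternative. The rejection probability is thus at least $\pi\alpha^\omega\ge\pi\alpha^{1-\rho/7}$. \hfill$\square$

\end{document}
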